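\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setF}{\mathscr{F}}
\newcommand{\setK}{\mathscr{K}}
\newcommand{\setL}{\mathscr{L}}
\newcommand{\setM}{\mathscr{M}}
\newcommand{\setP}{\mathscr{P}}
\newcommand{\setZ}{\mathscr{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
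\newcommand{\mper}{\mu_{\mathrm{per}}}

\title{Periodic disturbances, continuity and the Berger--Wang formula\\ for the minimax joint spectral radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lower and upper minimax joint spectral radii $\mu(\setA,\setB)$ and $\eta(\setA,\setB)$ measure the growth of products $A_nB_n\cdots A_1B_1$ in which the matrices $A_i\in\setA$ are disturbances and the matrices $B_i\in\setB$ are controls. Both can be discontinuous. Kozyakin, who introduced them, asked which of four analogues of the Berger--Wang formula they satisfy.

For arbitrary compact sets of real matrices, including singular and rectangular ones, we express the lower semicontinuous envelope of $\mu$ in the Hausdorff metric through periodic disturbances. This determines the points of continuity of $\mu$ and proves the Berger--Wang formula, in its upper limit form, at each of them. For finite sets it follows that a system stabilizable against each periodic disturbance becomes stabilizable against every disturbance known in advance, after the addition of finitely many controls arbitrarily close to the given ones. Three of the four proposed formulas hold for a Baire generic pair of compact sets; the fourth fails on an open set in dimension two. Finally, for a compact set $\setA$ of invertible matrices, we prove that $\eta$ is continuous at $(\setA,\setB)$ for every finite set $\setB$ of invertible matrices if and only if only finitely many subspaces have the same image under all matrices of $\setA$.
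\end{abstract}

\section{Introduction}

The fastest and the slowest growth of products of matrices from a compact set $\setM$ are described by the joint and the lower spectral radius,
\[
\rho(\setM)=\lim_{n\to\infty}\max_{L_i\in\setM}\|L_n\cdots L_1\|^{\frac1n},\qquad
\check\rho(\setM)=\lim_{n\to\infty}\min_{L_i\in\setM}\|L_n\cdots L_1\|^{\frac1n},
\]
see~\cite{Jungers}. By the Berger--Wang theorem~\cite{BW}, $\rho(\setM)$ is the supremum of the growth rates of periodic products. This provides convergent lower bounds for $\rho$ and implies its continuity. The function $\check\rho$ is only upper semicontinuous. For invertible matrices, Bochi and Morris~\cite{BM} computed its lower semicontinuous envelope and so found its points of continuity.

Kozyakin~\cite{Koz} combined the two notions in the lower and upper minimax joint spectral radii
\begin{align*}
\mu(\setA,\setB)&=\lim_{n\to\infty}\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|^{\frac1n},\\
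\eta(\setA,\setB)&=\lim_{n\to\infty}\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|^{\frac1n}.
\end{align*}
They decide whether the controls $B_i$ can stabilize a plant subject to the disturbances $A_i$. The first concerns a controller that knows the disturbance, and the second a controller that does not. Kozyakin observed that both inherit the discontinuities of $\check\rho$. He asked whether they satisfy analogues of the Berger--Wang formula and, if not always, for which sets they do~\cite[Section~6]{Koz}. The underlying difficulty is that the definitions supply only upper bounds. A finite computation can confirm stabilizability, but it is unclear how one could refute it.

We know of no published answer to these questions apart from special classes, such as the hourglass sets of positive matrices treated in~\cite{Koz}. Games in which the players choose the matrices in turn~\cite{ACDDHK} have a different value, which Akian, Gaubert, Marchesini and Morris~\cite{AGMM} proved to be continuous and approximable under a positivity assumption. For additive functionals in place of matrix products, max--min problems and their periodic approximation are studied by Young~\cite{Young}.

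Our main result, Theorem~\ref{T:main}, requires neither positivity nor invertibility. For every pair of compact sets, the lower limit of $\mu$ at that pair, in the Hausdorff metric, equals an explicit supremum over periodic disturbances. Thus periodic disturbances determine $\mu$ wherever it is continuous, and in particular for a generic pair. Moreover, whenever all pairs near a given one fail to be stabilizable, a single periodic disturbance certifies this. The Bochi--Morris formula is the case of invertible controls and $\setA=\{I\}$.

For $\eta$ a different phenomenon occurs: disturbances can remove the discontinuities of the lower spectral radius. Theorem~\ref{T:eta} describes exactly the compact sets $\setA$ of invertible matrices for which $\eta$ is continuous at $(\setA,\setB)$ for all finite sets $\setB$ of invertible matrices. Almost every two-element set has this property, however close its elements are.

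The paper is organized as follows. Section~\ref{S:prelim} fixes the notation and recalls the connection with stabilizability. Sections~\ref{S:mu} and~\ref{S:eta} state the results on $\mu$ and $\eta$. Section~\ref{S:BW} treats the four equalities proposed in~\cite{Koz}. Section~\ref{S:comments} contains comments and open problems, and the proofs are collected in Section~\ref{S:proofs}.

\section{Minimax joint spectral radii and stabilizability}\label{S:prelim}

Let $\setK(N,M)$ be the space of pairs $(\setA,\setB)$ of nonempty compact sets of real matrices of sizes $N\times M$ and $M\times N$, respectively. It is complete in the Hausdorff metric, to which all statements on continuity refer. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the corresponding operator norm. Put
\[
\mu_n=\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|,\qquad
\eta_n=\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|.
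\]
These quantities are continuous on $\setK(N,M)$ and submultiplicative in $n$, see~\cite[Section~7.1]{Koz}. Hence $\mu=\inf_n\mu_n^{1/n}$ and $\eta=\inf_n\eta_n^{1/n}$ are upper semicontinuous.

The system
\begin{equation}\label{E:system}
x(n)=A_nB_nx(n-1),\qquad n=1,2,\ldots,
\end{equation}
is \emph{path-dependent stabilizable} if every sequence $\{A_n\in\setA\}$ admits a sequence $\{B_n\in\setB\}$ with $A_nB_n\cdots A_1B_1\to0$. It is \emph{path-independent periodically stabilizable} if one periodic sequence $\{B_n\}$ serves all $\{A_n\}$. For finite sets these properties are equivalent to $\mu<1$ and to $\eta<1$, respectively~\cite[Section~4]{Koz}.

Let $\bar\mu_n$ and $\bar\eta_n$ be defined as $\mu_n$ and $\eta_n$, with the spectral radius of the product in place of its norm, and put
\[
\hat\mu=\limsup_{n\to\infty}\bar\mu_n^{1/n},\quad
\check\mu=\liminf_{n\to\infty}\bar\mu_n^{1/n},\quad
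\hat\eta=\limsup_{n\to\infty}\bar\eta_n^{1/n},\quad
\check\eta=\liminf_{n\to\infty}\bar\eta_n^{1/n}.
\]
The analogues of the Berger--Wang formula proposed in~\cite{Koz} are
\begin{equation}\label{E:four}
\mu=\hat\mu,\qquad \eta=\hat\eta,\qquad \eta=\check\eta,\qquad \mu=\check\mu.
\end{equation}

\section{Lower minimax joint spectral radius and periodic disturbances}\label{S:mu}

For a word $a=(A_1,\ldots,A_n)$ over $\setA$, of length $|a|=n\ge1$, let
\[
\setP(a,\setB)=\{A_nB_n\cdots A_1B_1:\ B_i\in\setB\}.
\]
The best rate that the controller can achieve against the periodic repetition of $a$ is $\check\rho(\setP(a,\setB))^{1/|a|}$. The worst case over periodic disturbances is therefore
\[
\mper(\setA,\setB)=\sup_a\check\rho\bigl(\setP(a,\setB)\bigr)^{\frac1{|a|}}.
\]
We need a version of this quantity that cannot drop under small perturbations.

Let $\sigma_1(P)\ge\cdots\ge\sigma_N(P)$ be the singular values of an $(N\times N)$-matrix $P$, and set $\sigma_{N+1}(P)=0$. The norm of the exterior power $\wedge^kP$ is
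\[
\|P\|_k=\sigma_1(P)\cdots\sigma_k(P),
\]
with $\|P\|_0=1$. It is submultiplicative in $P$.

\begin{definition}\label{D:sep}
Let $1\le k\le N$. A compact set $\setM$ of $(N\times N)$-matrices is \emph{$k$-separated} if $m_k(\setM)>0$ and $16\,g_k(\setM)<\kappa_k(\setM)^2$, where
\[
m_k(\setM)=\min_{P\in\setM}\|P\|_k,\qquad
g_k(\setM)=\max_{P\in\setM}\frac{\sigma_{k+1}(P)}{\sigma_k(P)},\qquad
\kappa_k(\setM)=\min_{P,Q\in\setM}\frac{\|QP\|_k}{\|Q\|_k\|P\|_k}.
\]
In this case we put $\beta_k(\setM)=\frac12\kappa_k(\setM)\,m_k(\setM)$.
\end{definition}

This is a finite form of domination~\cite{BG} that also makes sense for singular matrices. It is modelled on the hypotheses of the avalanche principle~\cite{GS,DK}. Define
\begin{equation}\label{E:mustar}
\mu_*(\setA,\setB)=\sup\Bigl\{\check\rho\bigl(\wedge^k\setP(a,\setB)\bigr)^{\frac1{k|a|}}:\ \setP(a,\setB)\text{ is $k$-separated}\Bigr\},
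\end{equation}
where the supremum is over words $a$ and indices $k$, and $\sup\varnothing=0$.

\begin{lemma}\label{L:mustar}
For every $(\setA,\setB)\in\setK(N,M)$,
\begin{equation}\label{E:beta}
\mu_*(\setA,\setB)=\sup\Bigl\{\beta_k\bigl(\setP(a,\setB)\bigr)^{\frac1{k|a|}}:\ \setP(a,\setB)\text{ is $k$-separated}\Bigr\}.
\end{equation}
The function $\mu_*$ is lower semicontinuous, and $\mu_*\le\mper\le\hat\mu\le\mu$.
\end{lemma}

Each term in~\eqref{E:beta} involves only products of lengths $|a|$ and $2|a|$. The next theorem says that these lower bounds are the best ones compatible with perturbations. For $\eps>0$ let
\[
\setB_\eps=\{BG:\ B\in\setB,\ G\in\R^{N\times N},\ \|G-I\|\le\eps\}.
\]

\begin{theorem}\label{T:main}
For every $(\setA,\setB)\in\setK(N,M)$,
\begin{equation}\label{E:envelope}
\liminf_{(\setA',\setB')\to(\setA,\setB)}\mu(\setA',\setB')=\mu_*(\setA,\setB).
\end{equation}
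Hence $\mu$ is continuous at $(\setA,\setB)$ if and only if $\mu(\setA,\setB)=\mu_*(\setA,\setB)$, and at every such point
\[
\mu(\setA,\setB)=\hat\mu(\setA,\setB)=\mper(\setA,\setB).
\]
If $\setA$ is finite, then moreover
\begin{equation}\label{E:key}
\mu(\setA,\setB_\eps)\le\mu_*(\setA,\setB)\qquad\text{for every }\eps>0.
\end{equation}
\end{theorem}

In terms of system~\eqref{E:system}, this gives the following alternative.

\begin{corollary}\label{C:alt}
For finite sets $\setA$ and $\setB$, exactly one of the following assertions holds.
\begin{enumerate}[\rm(i)]
\item For some word $a$ and some $k$, the set $\setP(a,\setB)$ is $k$-separated and $\beta_k(\setP(a,\setB))>1$. In this case $\mu>1$ in a neighbourhood of $(\setA,\setB)$.
\item For every $\eps>0$ there is a finite set $\setB'$, with $\setB\subseteq\setB'\subseteq\setB_\eps$, such that the system with disturbances $\setA$ and controls $\setB'$ is path-dependent stabilizable.
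\end{enumerate}
In particular, {\rm(ii)} holds if every periodic sequence $\{A_n\in\setA\}$ admits a sequence $\{B_n\in\setB\}$ for which the products $A_nB_n\cdots A_1B_1$ are bounded.
\end{corollary}

The enlargement of $\setB$ in the last sentence cannot be omitted, see Example~\ref{Ex:squarefree} below.

\section{Continuity of the upper minimax joint spectral radius}\label{S:eta}

In the construction of~\cite{BM}, the lower spectral radius jumps because slightly perturbed controls steer an expanding direction exactly onto a contracting one. A controller that does not see the disturbance may be unable to steer so precisely. The next theorem says when this obstacle is effective for all controls.

\begin{theorem}\label{T:eta}
For a nonempty compact set $\setA$ of invertible $(N\times N)$-matrices, the following assertions are equivalent.
\begin{enumerate}[\rm(i)]
\item There are only finitely many subspaces $U\subseteq\R^N$ such that $AU$ does not depend on $A\in\setA$.
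\item For every nonempty finite set $\setB$ of invertible matrices, the function $\eta$ on $\setK(N,N)$ is continuous at $(\setA,\setB)$.
\item The function $(B_1,B_2)\mapsto\eta(\setA,\{B_1,B_2\})$ is continuous on the set of pairs of invertible matrices.
\end{enumerate}
\end{theorem}

\begin{example}
Let $N\ge2$ and $\setA_t=\{I,I+tD\}$, where $D$ has $N$ distinct eigenvalues or is a single Jordan block. Such a matrix has finitely many invariant subspaces. So for every small $t\ne0$ the function $\eta(\setA_t,\cdot)$ is continuous at all finite sets of invertible matrices. For $t=0$ it is the lower spectral radius, which is not. Note that condition~(i) is much weaker than irreducibility: it allows all matrices of $\setA$ and $\setB$ to be triangular.
\end{example}

\section{The Berger--Wang equalities}\label{S:BW}

\begin{theorem}\label{T:BW}
For all $N$ and $M$, the equality $\mu=\hat\mu$ holds on a dense $G_\delta$ subset of $\setK(N,M)$, and the equalities $\eta=\hat\eta=\check\eta$ hold on an open dense subset. On the other hand, $\check\mu<\mu$ on a nonempty open subset of $\setK(2,2)$.
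\end{theorem}

Some restriction on the pair is necessary for each of the equalities~\eqref{E:four}.

\begin{example}\label{Ex:squarefree}
On $\R^5$ let $\setA=\{A^{(1)},A^{(2)},A^{(3)}\}$ and $\setB=\{I,B\}$, where
\[
A^{(i)}(p,x,q,y,z)=(p,\,4x+ip,\,q,\,y,\,4z+iq),\qquad B(p,x,q,y,z)=(y-z,\,0,\,p,\,x,\,0).
\]
For a word $u$ over $\{1,2,3\}$ let $\val(u)$ be the integer that it represents in base $4$. Distinct words, including the empty one, have distinct values.

Take any disturbance word, of value $v$, and use $B$ at the first step and $I$ afterwards. The product is
\[
W(p,x,q,y,z)=(y-z,\,v(y-z),\,p,\,x,\,vp),
\]
and $W^4=0$. Hence $\bar\mu_n=\bar\eta_n=0$ for all $n$, and every periodic disturbance can be answered by a control that makes the product vanish.

Now take an infinite word over $\{1,2,3\}$ with no nonempty subword of the form $uu$. Such words exist by Thue's theorem~\cite[Chapter~2]{Lothaire}. For any control, the uses of $B$ cut this word into blocks $u_0,u_1,\ldots$, of which only $u_0$ can be empty. The trajectory of $(1,0,0,0,0)$ has the form $c\,(1,*,0,0,0)$ during even blocks and $c\,(0,0,1,*,*)$ during odd ones. After the block $u_{2j+1}$ the factor $c$ is multiplied by the nonzero integer $\val(u_{2j})-\val(u_{2j+1})$. Thus $\eta\ge\mu\ge1$, and all four equalities~\eqref{E:four} fail.
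\end{example}

\section{Comments and open problems}\label{S:comments}

\begin{remark}
For a compact set of invertible matrices, some power of the set is $k$-separated exactly when the set is $k$-dominated in the sense of~\cite{BG,BM}. So for $\setA=\{I\}$ Theorem~\ref{T:main} gives~\cite[Theorem~3]{BM}. At the other extreme, let $\setB=\{I\}$. If a matrix $W$ with $\rho(W)>0$ has exactly $k$ eigenvalues of maximal modulus, then $\wedge^kW$ has a simple dominant eigenvalue, and $\{W^n\}$ is $k$-separated for large $n$. Hence $\mu_*=\mper$ at $(\setA,\{I\})$, and the classical Berger--Wang theorem is equivalent to the continuity of $\mu$ at these points.
\end{remark}

\begin{remark}
No algorithm approximates even the lower spectral radius of all finite sets of rational matrices~\cite{TB}. Nevertheless, for finite rational $\setA$, $\setB$ and rational $\eps>0$, Corollary~\ref{C:alt} gives a procedure that always stops. Search simultaneously for a word as in~(i), and for a finite rational set $\setB'\subset\setB_\eps$ and an $n$ with $\mu_n(\setA,\setB')<1$. The outcome either refutes stabilizability or exhibits stabilizing controls in $\setB_\eps$. Likewise, the upper bounds $\mu_n^{1/n}$ and the lower bounds~\eqref{E:beta} enclose $\mu$ to any precision exactly at its points of continuity.
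\end{remark}

\begin{remark}
The Hausdorff metric allows the number of controls to grow, and our proof of Theorem~\ref{T:main} uses this freedom. We make no assertion that $\mu=\hat\mu$ is generic among tuples of a fixed length.
\end{remark}

\begin{remark}
For $\eta$, continuity does not imply the Berger--Wang formula. Let $\setA$ consist of $\operatorname{diag}(2,\frac12)$ and $\operatorname{diag}(\frac12,2)$, and let $\setB$ consist of $I$ and the rotation through $\frac\pi2$. Theorem~\ref{T:eta} applies. The disturbance can double the length of a coordinate vector at every step, so $\eta=2$. But a single use of the rotation makes all products antidiagonal, so $\hat\eta=1$.
\end{remark}

\begin{problem}
Find the lower semicontinuous envelope of $\eta$ when condition~{\rm(i)} of Theorem~\ref{T:eta} fails. Does assertion~{\rm(ii)} of that theorem extend to infinite compact sets $\setB$?
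\end{problem}

\begin{problem}
Estimate the length of the words, and the number of added controls, needed in the procedure based on Corollary~\ref{C:alt}.
\end{problem}

\section{Proofs}\label{S:proofs}

\subsection{Proof of Lemma~\ref{L:mustar}}

We start with a simple form of the avalanche principle~\cite{GS,DK}, and include a proof valid for singular operators.

\begin{lemma}\label{L:aval}
Let $0<\kappa\le1$, and let $T_1,\ldots,T_n$ be nonzero operators on a Euclidean space such that $\sigma_2(T_i)\le\frac{\kappa^2}{16}\|T_i\|$ and $\|T_{i+1}T_i\|\ge\kappa\|T_{i+1}\|\|T_i\|$ for all $i$. Then
\begin{align}
\|T_n\cdots T_1\|&\ge(\kappa/2)^n\,\|T_n\|\cdots\|T_1\|,\label{E:aval1}\\
\|T_n\cdots T_1\|&\ge(\kappa/36)^2\,\|T_n\cdots T_{j+1}\|\,\|T_j\cdots T_1\|,\qquad 1\le j<n.\label{E:aval2}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\|T_i\|=1$. The singular value decomposition gives $T_i=u_iv_i^{\mathsf T}+E_i$, where $u_i,v_i$ are unit vectors, $\|E_i\|\le\kappa^2/16$, and the image of $E_i$ is orthogonal to $u_i$. The second hypothesis yields $|\langle v_{i+1},u_i\rangle|\ge\kappa-\kappa^2/8\ge7\kappa/8$.

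Let $K_i(c)=\{x\ne0:|\langle v_i,x\rangle|\ge c\kappa|x|\}$. For $x\in K_i(\frac12)$ we have $T_ix=\langle v_i,x\rangle(u_i+w)$ with $w\perp u_i$ and $|w|\le\kappa/8$. Therefore
\[
|T_ix|\ge\tfrac\kappa2|x|,\qquad |T_ix|\le\tfrac98|\langle u_i,T_ix\rangle|,\qquad T_ix\in K_{i+1}(\tfrac23)\quad(\text{if }i<n).
\]
Following the trajectory of $v_1$ gives~\eqref{E:aval1}.

Let $Q=T_t\cdots T_s$ and $\psi(x)=\langle u_t,Qx\rangle$. On $K_s(\frac12)$ we have $0<|Qx|\le\frac98|\psi(x)|$. If $z$ is a unit vector with $\langle v_s,z\rangle\ge0$, then $v_s$ and $v_s+z$ lie in $K_s(\frac12)$, so $|Qz|\le4\|\psi\|$. Thus $\|Q\|\le4\|\psi\|$. For $y\in K_s(\frac23)$, the ball of radius $\kappa|y|/9$ about $y$ lies in $K_s(\frac12)$, so $\psi$ has no zero in it. Hence
\[
|Qy|\ge|\psi(y)|\ge\tfrac\kappa9\|\psi\|\,|y|\ge\tfrac\kappa{36}\|Q\|\,|y|.
\]
Applying this to $y=v_1$ and then to $y=T_j\cdots T_1v_1$ gives~\eqref{E:aval2}.
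\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:mustar}]
Let $\setM$ be $k$-separated and $\kappa=\kappa_k(\setM)$. Since $\sigma_2(\wedge^kP)=\|P\|_{k-1}\sigma_{k+1}(P)$, Lemma~\ref{L:aval} applies to every sequence from $\wedge^k\setM$. By~\eqref{E:aval1}, $\beta_k(\setM)\le\check\rho(\wedge^k\setM)$.

Let $\setM^n$ be the set of products of length $n$. Inequality~\eqref{E:aval1} and the submultiplicativity of $\sigma_1\sigma_2$ give $g_k(\setM^n)\le4^{-n}$, and~\eqref{E:aval2} gives $(\kappa/36)^2\le\kappa_k(\setM^n)\le1$. So $\setM^n$ is $k$-separated for large $n$, and $\beta_k(\setM^n)^{1/n}\to\check\rho(\wedge^k\setM)$. As $\setP(a^n,\setB)=\setP(a,\setB)^n$, equality~\eqref{E:beta} follows.

Being $k$-separated is an open condition on $\setM$, and $\beta_k$ is continuous where it is defined. Every word over $\setA$ is close to a word over any nearby set $\setA'$. Hence~\eqref{E:beta} shows that $\mu_*$ is lower semicontinuous.

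Finally, $\|P\|_k\le\|P\|^k$ gives $\mu_*\le\mper$. By Gelfand's formula $\rho(P)\ge\check\rho(\setP(a,\setB))^n$ for all $P\in\setP(a^n,\setB)$, whence $\mper\le\hat\mu$. The inequality $\hat\mu\le\mu$ is clear.
\end{proof}

\subsection{Proofs of Theorem~\ref{T:main} and Corollary~\ref{C:alt}}

The main task is to prove~\eqref{E:key}. The idea of lowering Lyapunov exponents by mixing directions that are not dominated is due to Ma\~n\'e and to Bochi and Viana~\cite{BV}, and it was applied to the lower spectral radius in~\cite{BM}. Here the controller cannot repeat or insert products at will, because the disturbance is prescribed. We therefore work along a typical worst disturbance, and use a minimization over controls to show that the leading singular values can be made nearly equal.

Fix a finite set $\setA$, a compact set $\setB$ and $\eps\in(0,1)$; larger values of $\eps$ follow by monotonicity. Both sides of~\eqref{E:key} are homogeneous in $\setA$, so we may assume that
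\begin{equation}\label{E:norm1}
\|AB\|\le1\qquad\text{for all }A\in\setA,\ B\in\setB_\eps.
\end{equation}
Call a word $w$ over $\setA$ \emph{$k$-cancelling} if for all matrices $X\in\R^{N\times k}$ and $Y\in\R^{k\times N}$ there is $J\in\setP(w,\setB_\eps)$ with $\det(YJX)=0$. A word containing a $k$-cancelling subword is $k$-cancelling, since the extra factors can be absorbed in $X$ and $Y$.

\begin{lemma}\label{L:cancel}
If $w$ is $k$-cancelling, then for any $(N\times N)$-matrices $P,Q$ there is $J\in\setP(w,\setB_\eps)$ with
\[
\|QJP\|_k\le\|Q\|_k\,\|P\|_{k-1}\sigma_{k+1}(P)+\|P\|_k\,\|Q\|_{k-1}\sigma_{k+1}(Q).
\]
\end{lemma}

\begin{proof}
Let the columns of $X$ be the first $k$ left singular vectors of $P$, and the rows of $Y$ the first $k$ right singular vectors of $Q$. Choose $J$ with $\det(YJX)=0$. Write $\wedge^kP=P_0+P_1$, where $P_0$ is the leading term of the induced singular value decomposition, so that $\|P_1\|=\|P\|_{k-1}\sigma_{k+1}(P)$. Write $\wedge^kQ=Q_0+Q_1$ in the same way. The operator $Q_0(\wedge^kJ)P_0$ is a multiple of $\det(YJX)$, so it vanishes. Thus
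\[
\wedge^k(QJP)=Q_0(\wedge^kJ)P_1+Q_1(\wedge^kJ)(\wedge^kP),
\]
and $\|\wedge^kJ\|\le1$ by~\eqref{E:norm1}.
\end{proof}

Words that are not cancelling yield uniform estimates for the original controls.

\begin{lemma}\label{L:dom}
There are $C\ge1$ and $\tau,\kappa\in(0,1)$, depending only on $\eps$ and $N$, with the following property. Let the word $(A_1,\ldots,A_n)$ not be $k$-cancelling, let $B_1,\ldots,B_n\in\setB$, and put $L_t=A_tB_t$ and $P_{t,s}=L_{t-1}\cdots L_s$. Then
\begin{align*}
\|P_{t,s}\|_k>0,\qquad \sigma_{k+1}(P_{t,s})&\le C\tau^{t-s}\sigma_k(P_{t,s}), &&1\le s<t\le n,\\
\|P_{r,s}\|_k&\ge\kappa\,\|P_{r,t}\|_k\|P_{t,s}\|_k, &&1\le s<t<r\le n.
\end{align*}
\end{lemma}

\begin{proof}
There are $X,Y$ such that
\begin{equation}\label{E:nonzero}
\det(YL_nG_n\cdots L_1G_1X)\ne0\qquad\text{whenever all }\|G_t-I\|\le\eps.
\end{equation}
For $k=N$ the assertions follow at once, so let $k<N$. Put $X_t=L_{t-1}\cdots L_1X$ and $Y_t=YL_n\cdots L_t$. After multiplying $Y$ on the left by an invertible matrix, we have $Y_tX_t=I$ for all $t$. Then $\Pi_t=X_tY_t$ is the projector onto $E_t=\operatorname{im}X_t$ along $F_t=\ker Y_t$. The matrix $L_t$ maps $E_t$ bijectively onto $E_{t+1}$, and maps $F_t$ into $F_{t+1}$.

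If $G_t=I+\xi\zeta^{\mathsf T}$ and the other $G_j$ equal $I$, the determinant in~\eqref{E:nonzero} is $1+\zeta^{\mathsf T}\Pi_t\xi$. It is nonzero whenever $|\xi||\zeta|\le\eps$, so $\|\Pi_t\|<1/\eps$.

Now fix $s<t$ and unit vectors $x\in E_s$, $z\in F_s$. Put $P=P_{t,s}$ and $\tau=1-\eps^2$. Take
\[
G_s=I+\eps zx^{\mathsf T},\qquad G_j=I-\eps^2\Pi_j\quad(s<j<t),\qquad G_j=I\quad(j<s\text{ or }j>t).
\]
These matrices are allowed in~\eqref{E:nonzero}, and
\[
w:=L_{t-1}G_{t-1}\cdots L_sG_sx=x'+\eps Pz,\qquad\text{where } x'=\tau^{t-s-1}Px\ne0.
\]
If $|x'|\le\eps|w|$, then $G_t=I-x'w^{\mathsf T}/|w|^2$ is also allowed, and it sends $w$ to $\eps Pz\in\ker Y_t$. This contradicts~\eqref{E:nonzero}. Hence $|x'|>\eps|w|\ge\eps^2|Pz|-|x'|$, that is,
\begin{equation}\label{E:dom}
|Pz|\le2\eps^{-2}\tau^{t-s-1}|Px|.
\end{equation}
By the Courant--Fischer theorem, $\sigma_k(P)\ge\min_x|Px|>0$ and $\sigma_{k+1}(P)\le\max_z|Pz|$. This proves the first line of the lemma.

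At each time choose a basis consisting of orthonormal bases of $E_t$ and $F_t$. Since $\|\Pi_t\|<1/\eps$, the changes of basis and their inverses are bounded in terms of $\eps$. In these bases $P_{t,s}$ is block diagonal. Let $d_{t,s}$ be the modulus of the determinant of its block $E_s\to E_t$. By~\eqref{E:dom}, $d_{t,s}\le\|P_{t,s}\|_k\le C'd_{t,s}$ with $C'=C'(\eps,N)$. As $d_{r,s}=d_{r,t}d_{t,s}$, the second line follows.
\end{proof}

We also need three facts from ergodic theory. Let $f$ be a function on words over $\setA$, with values in $[-\infty,0]$, such that $f(uv)\le f(u)+f(v)$. For $\omega\in\setA^{\mathbb N}$ let $\omega(p,q]$ be the word in positions $p+1,\ldots,q$.

First, by Kingman's theorem, for every ergodic shift-invariant probability measure $\nu$,
\[
\tfrac1nf(\omega(0,n])\to\Lambda(f):=\inf_m\tfrac1m\textstyle\int f(\omega(0,m])\,d\nu\qquad\text{for $\nu$-almost all }\omega.
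\]
Second, some ergodic $\nu$ satisfies $\Lambda(f)=\lim_n\frac1n\max_{|a|=n}f(a)$. This is the semi-uniform subadditive ergodic theorem of Schreiber, Sturman and Stark, in the form given in~\cite[Theorem~A.3]{Morris}. Third, if $\Lambda(f)$ is finite, then almost surely
\begin{equation}\label{E:uniform}
\max_{0\le p<q\le n}\bigl|f(\omega(p,q])-(q-p)\Lambda(f)\bigr|=o(n).
\end{equation}
Indeed, the lower estimate follows from $f(\omega(p,q])\ge f(\omega(0,q])-f(\omega(0,p])$. For the upper one, subadditivity and $f\le0$ give $f(\omega(p,q])\le\frac1m\sum_{i=p}^{q-m}f(\omega(i,i+m])$ for each $m$. It remains to apply Birkhoff's theorem and let $m\to\infty$.

\begin{proof}[Proof of inequality~\eqref{E:key}]
We may assume that $\lambda=\log\mu(\setA,\setB_\eps)$ is finite. For $1\le j\le N+1$ put
\[
f_j(a)=\min\{\log\|P\|_j:\ P\in\setP(a,\setB_\eps)\}.
\]
These functions are subadditive and nonpositive. Choose an ergodic $\nu$ with $\Lambda(f_1)=\lambda$, and write $\Lambda_j=\Lambda(f_j)$. Note that $\Lambda_{N+1}=-\infty$. Call a word \emph{admissible} if its cylinder has positive measure. Subwords of admissible words are admissible, and every admissible word has an admissible extension to the right. For almost every $\omega$, the subwords of $\omega$ are exactly the admissible words, and each occurs with positive frequency.

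\smallskip
\emph{Step 1. If an admissible word $w$ is $k$-cancelling and $\Lambda_{k+1}=-\infty$, then $\Lambda_k=-\infty$.}
Since $\sigma_{k+1}(P)^{k+1}\le\|P\|_{k+1}$, Lemma~\ref{L:cancel} and~\eqref{E:norm1} give
\[
f_k(uwv)\le\log2+\tfrac1{k+1}\max\{f_{k+1}(u),f_{k+1}(v)\}.
\]
Fix $T>0$. Consider the event that $\omega$ begins with $uwv$, where $|u|=|v|=n$ and both $f_{k+1}(u)$ and $f_{k+1}(v)$ are at most $-Tn$. As $n\to\infty$, its probability tends to the measure of the cylinder of $w$, which is positive. Hence $\Lambda_k\le-T/(2k+2)$, and $T$ is arbitrary.

Since $\Lambda_1$ is finite and $\Lambda_{N+1}$ is not, there is a least index $\ell\le N$ such that no admissible word is $\ell$-cancelling, and $\Lambda_1,\ldots,\Lambda_\ell$ are finite.

\smallskip
\emph{Step 2. We have $\Lambda_\ell\ge\ell\lambda$.}
This is trivial for $\ell=1$, so let $\ell\ge2$. A sufficiently long initial word $w$ of a typical sequence is admissible and $k$-cancelling for all $k<\ell$. Fix $\delta>0$ and put
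\[
\phi(P)=\log\|P\|_\ell+\delta\sum_{j=1}^{\ell-1}\log\|P\|_j,\qquad f(a)=\min\{\phi(P):\ P\in\setP(a,\setB_\eps)\}.
\]
The function $f$ is subadditive, and $f_\ell+\delta\sum_{j<\ell}f_j\le f\le f_\ell$. So $h=\Lambda(f)$ is finite and $h\le\Lambda_\ell$.

Fix a typical $\omega$ and an integer $r\ge2$, and let $n\to\infty$. As $w$ has positive frequency in $\omega$, we can write
\[
\omega(0,rn]=u_1wu_2w\cdots wu_r,\qquad |u_i|=n+o(n).
\]
Choose $P_i\in\setP(u_i,\setB_\eps)$ with $\phi(P_i)=f(u_i)$. By~\eqref{E:uniform}, $\phi(P_i)=hn+o(n)$. For arbitrary $J_1,\ldots,J_{r-1}\in\setP(w,\setB_\eps)$ let $W=P_rJ_{r-1}\cdots J_1P_1$. By~\eqref{E:norm1},
\[
\log\|W\|_j\le\sum_i\log\|P_i\|_j\qquad\text{for each }j.
\]
On the other hand, $\phi(W)\ge f(\omega(0,rn])=\sum_i\phi(P_i)+o(n)$. All the weights in $\phi$ are positive. Therefore
\begin{equation}\label{E:additive}
\log\|W\|_j=\sum_{i=1}^r\log\|P_i\|_j+o(n),\qquad 0\le j\le\ell,
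\end{equation}
\emph{uniformly in the choice of the $J_i$}. Write $W=V_iJ_iU_i$, where $U_i=P_iJ_{i-1}\cdots J_1P_1$. By submultiplicativity, \eqref{E:additive} implies the same relations for $U_i$ and $V_i$, with the sums taken over their own factors $P_s$.

Fix a choice of the $J_i$ and an index $k$ with $1\le k<\ell$. Put
\[
\gamma(P)=\log\frac{\sigma_k(P)}{\sigma_{k+1}(P)}=2\log\|P\|_k-\log\|P\|_{k-1}-\log\|P\|_{k+1}\ge0.
\]
Up to $o(n)$, the numbers $\gamma(W)$, $\gamma(U_i)$ and $\gamma(V_i)$ are the corresponding sums of the $\gamma(P_s)$. For each $i<r$, Lemma~\ref{L:cancel} provides $J\in\setP(w,\setB_\eps)$ with
\[
\|V_iJU_i\|_k\le2\,\|V_i\|_k\|U_i\|_k\,e^{-\min\{\gamma(U_i),\gamma(V_i)\}}.
\]
But $V_iJU_i$ also satisfies~\eqref{E:additive}. So there are numbers $0\le e_n=o(n)$ such that
\[
\min\Bigl\{\sum_{s\le i}\gamma(P_s),\ \sum_{s>i}\gamma(P_s)\Bigr\}\le e_n,\qquad 1\le i\le r.
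\]
Considering the first $i$, if any, at which the first sum exceeds $e_n$, we obtain $\sum_s\gamma(P_s)\le2e_n+\max_s\gamma(P_s)$. All singular values of $P_s$ are at most $1$, so by~\eqref{E:uniform}
\[
\gamma(P_s)\le-\log\|P_s\|_\ell\le-f_\ell(u_s)=|\Lambda_\ell|\,n+o(n).
\]
Thus $\gamma(W)\le|\Lambda_\ell|\,n+o(n)$, with a leading term independent of $r$.

This holds for every $k<\ell$, while $\log\sigma_1(W)\ge f_1(\omega(0,rn])=r\lambda n+o(n)$. Consequently $\log\sigma_j(W)\ge(r\lambda-\ell|\Lambda_\ell|)n+o(n)$ for all $j\le\ell$. Since $\phi(W)=rhn+o(n)$, we get
\[
\Lambda_\ell\ge h\ge\Bigl(\ell+\delta\,\frac{\ell(\ell-1)}2\Bigr)\Bigl(\lambda-\frac{\ell|\Lambda_\ell|}r\Bigr).
\]
Letting $r\to\infty$ and $\delta\to0$ completes Step~2.

\smallskip
\emph{Step 3. Passage to a periodic disturbance.}
No admissible word is $\ell$-cancelling. Extend an admissible word $uv$ by one letter and apply Lemma~\ref{L:dom}. For $U\in\setP(u,\setB)$ and $V\in\setP(v,\setB)$ this gives
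\begin{equation}\label{E:adm}
\|VU\|_\ell\ge\kappa\|V\|_\ell\|U\|_\ell>0.
\end{equation}
In the same way, $g_\ell(\setP(a,\setB))\le C\tau^{|a|}$ for every admissible $a$.

Let $\omega$ be typical, and let $u$ be an initial word of $\omega$ with $C\tau^{|u|}\le\kappa^2/16$. There are arbitrarily long words $v$, with $|v|\ge|u|$, such that $\omega$ begins with $uvu$. Put $a=uv$ and $\setM=\setP(a,\setB)$. Both $uv$ and $vu$ are admissible. So by~\eqref{E:adm}, Lemma~\ref{L:aval} applies to the $\ell$-th exterior powers of any sequence $U,V,U',V'$ with $U,U'\in\setP(u,\setB)$ and $V,V'\in\setP(v,\setB)$. Using~\eqref{E:aval2} and $\setB\subseteq\setB_\eps$, we find
\[
\kappa_\ell(\setM)\ge(\kappa/36)^2,\qquad g_\ell(\setM)\le C\tau^{|a|},\qquad m_\ell(\setM)\ge e^{f_\ell(a)}>0.
\]
Hence $\setM$ is $\ell$-separated when $v$ is long. As $f_\ell(a)/|a|\to\Lambda_\ell$, formula~\eqref{E:beta} and Step~2 give
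\[
\mu_*(\setA,\setB)\ge e^{\Lambda_\ell/\ell}\ge e^\lambda=\mu(\setA,\setB_\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $\setA$ and $\setB$ now be arbitrary compact sets. By Lemma~\ref{L:mustar}, the left side of~\eqref{E:envelope} is at least $\mu_*(\setA,\setB)$. Conversely, let $\setA'$ be a finite $\eps$-dense subset of $\setA$. By~\eqref{E:key},
\[
\mu(\setA',\setB_\eps)\le\mu_*(\setA',\setB)\le\mu_*(\setA,\setB),
\]
and $(\setA',\setB_\eps)\to(\setA,\setB)$ as $\eps\to0$. This proves~\eqref{E:envelope}. The remaining assertions follow from the upper semicontinuity of $\mu$ and the inequalities of Lemma~\ref{L:mustar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:alt}]
By~\eqref{E:beta}, assertion~(i) means that $\mu_*(\setA,\setB)>1$. Then $\mu\ge\mu_*>1$ nearby, and~(ii) fails for small $\eps$. Suppose instead that $\mu_*(\setA,\setB)\le1$, and let $\eps<1$. The set $\setB_\eps$ contains $(1-\frac\eps2)\setB_{\eps/2}$, so~\eqref{E:key} gives $\mu(\setA,\setB_\eps)\le1-\frac\eps2$. By upper semicontinuity, $\mu(\setA,\setB')<1$ for every sufficiently dense finite subset $\setB'$ of $\setB_\eps$, and~(ii) follows. Finally, the last hypothesis of the corollary implies $\mu_*\le\mper\le1$.
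\end{proof}

\subsection{Proof of Theorem~\ref{T:eta}}

A maximum of norms is unchanged on passing to the absolutely convex hull, denoted by $\aco$. So the disturbance may in effect use linear combinations of its matrices. We show that it can use them to correct the errors caused by a perturbation, and that it can do so rarely enough for the cost to be negligible. The idea of securing growth by occasional corrections goes back to Millionshchikov~\cite{Mil}; here the available corrections are restricted by the invariant subspaces. We write $\Ball(U)$ for the closed unit ball of a subspace $U$.

\begin{lemma}\label{L:track}
Let $\setM_1,\ldots,\setM_r$ be nonempty finite sets of invertible $(N\times N)$-matrices. Suppose that the family $\setL$ of all subspaces $\spn(\setM_iY)$, where $1\le i\le r$ and $Y$ is a subspace of $\R^N$, is finite. Then for every $\delta>0$ there are $\eps,c>0$ with the following property. Let $L_t\in\setM_{i_t}$ for $1\le t\le n$, and let each compact set $\setM'_t$ contain a matrix within distance $\eps$ of every matrix of $\setM_{i_t}$. Then
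\[
\max_{L'_t\in\setM'_t}\|L'_n\cdots L'_1\|\ge c\,e^{-2\delta n}\|L_n\cdots L_1\|.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the space of two-sided sequences $\omega=\{(i_t,L_t)\}$ with $L_t\in\setM_{i_t}$, and let $S$ be the shift. Put
\[
W_n(\omega)=L_n\cdots L_1,\qquad R_n(\omega,x)=\aco(\setM_{i_n}\cdots\setM_{i_1}x).
\]
Choose a finite set $\setZ$ of unit vectors that contains an orthonormal basis of each $U\in\setL$, including $U=\R^N$, and let $q$ be its cardinality. Let $D_z$ be the closed ball of radius $\theta\le\frac12$ about $z\in\setZ$. By finiteness, $\theta>0$ can be chosen so small that
\begin{equation}\label{E:theta}
x\in D_z,\quad Lx\in U\quad\Longrightarrow\quad Lz\in U
\end{equation}
for all $z\in\setZ$, $U\in\setL$ and $L\in\{I\}\cup\setM_1\cup\cdots\cup\setM_r$.

Let $z\in\setZ$ and $x\in D_z$. A \emph{move} from $(z,x)$ along $\omega$, of length $n\ge1$ and cost $K$, is a collection of real numbers $\alpha_{z'}$ and points $x_{z'}\in\operatorname{int}D_{z'}$, indexed by $z'\in\setZ$, such that
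\[
W_n(\omega)z=\sum_{z'\in\setZ}\alpha_{z'}z',\qquad qK^{-1}\alpha_{z'}x_{z'}\in R_n(\omega,x)\quad\text{for all }z'.
\]
Moves are stable. If $x$ and the matrices defining $R_n$ are slightly changed, while $W_n$ is kept, then the same $n$, $K$ and $\alpha_{z'}$ work with slightly changed points $x_{z'}$. To see this, keep the coefficients of the absolutely convex combinations.

\smallskip
\emph{Step 1. Short moves.}
The set $R_1(\omega,x)$ contains a ball about $0$ in $U=\spn(\setM_{i_1}x)\in\setL$, and $L_1z\in U$ by~\eqref{E:theta}. Expanding $L_1z$ in a basis of $U$ from $\setZ$ gives a move of length $1$ and finite cost, with $x_{z'}=z'$. By stability and the compactness of the balls $D_z$, there is $K_0>1$ such that a move of length $1$ and cost at most $K_0$ exists for all $\omega$, $z$ and $x$.

\smallskip
\emph{Step 2. Long moves.}
Let $G_T$ be the set of $\omega$ along which every $(z,x)$ has a move of some length $n\le T$ and cost $e^{\delta n}$. Membership in $G_T$ depends only on the coordinates $1,\ldots,T$, and $G_T$ increases with $T$. We claim that $\bigcup_TG_T$ has full measure for every ergodic $S$-invariant probability measure $\nu$.

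Let $\setF(\omega)$ be the family of subspaces $H$ such that $W_n(\omega)H\in\setL$ for all large $n$. It has at most as many members as $\setL$, and $\setF(S\omega)=L_1\setF(\omega)$. For every $\omega$ we have $\setF(S^n\omega)\subseteq\setL$ for all large $n$. By Poincar\'e recurrence, $\setF(\omega)\subseteq\setL$ almost surely.

By the Oseledets theorem~\cite{Arnold}, almost surely there is an equivariant splitting $\R^N=\bigoplus_\chi E_\chi(\omega)$. The nonzero vectors of $E_\chi(\omega)$ are those with Lyapunov exponent $\chi$ as $n\to\pm\infty$, and $|W_nv|=e^{\chi n+o(n)}|v|$ uniformly in $v\in E_\chi(\omega)$. Almost surely,
\begin{equation}\label{E:split}
H=\bigoplus_\chi\bigl(H\cap E_\chi(\omega)\bigr)\qquad\text{for all }H\in\setF(\omega).
\end{equation}
Indeed, the pairs $(\omega,H)$ with $H\in\setF(\omega)$ form an invertible finite extension of $(\Omega,\nu)$, which preserves the measure obtained from counting measure on the fibres. Over this extension $H$ is an invariant subbundle, and the Oseledets theorem for that subbundle gives~\eqref{E:split}.

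Let $\zeta(\omega)$ be the largest number in $(0,1]$ such that
\[
\aco\bigl(\setM_{i_1}\Ball(Y)\bigr)\supseteq\zeta(\omega)\Ball\bigl(\spn(\setM_{i_1}Y)\bigr)
\]
for each of the finitely many subspaces $Y=H\cap E_\chi(\omega)$ with $H\in\setF(\omega)$. This function is positive and measurable. So almost surely $\zeta(S^n\omega)$ is bounded away from zero along some sequence $n\to\infty$.

Fix $\omega$ with all these properties, and let $x\in D_z$. The subspaces $W_n^{-1}\spn R_n(\omega,x)$ contain $x$ and increase with $n$, so they stabilize at a subspace $H$. Since $\spn R_n(\omega,x)\in\setL$ for $n\ge1$, we have $H\in\setF(\omega)\subseteq\setL$. Hence $z\in H$ by~\eqref{E:theta}. As $R_{n+1}\supseteq L_{n+1}R_n$, there is $c_0>0$ such that $R_n(\omega,x)\supseteq c_0W_n\Ball(H)$ for all large $n$.

Put $Y_\chi=H\cap E_\chi(\omega)$ and $U_{\chi,n}=\spn(\setM_{i_{n+1}}W_nY_\chi)\in\setL$. Then $R_n(\omega,x)\supseteq e^{\chi n+o(n)}\Ball(W_nY_\chi)$. Along the sequence chosen above, it follows that
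\[
R_{n+1}(\omega,x)\supseteq e^{\chi n+o(n)}\Ball(U_{\chi,n})\qquad\text{for every }\chi.
\]
By~\eqref{E:split}, $z=\sum_\chi v_\chi$ with $v_\chi\in Y_\chi$. The vector $W_{n+1}v_\chi$ lies in $U_{\chi,n}$ and has norm at most $e^{\chi n+o(n)}$. Expand it in an orthonormal basis of $U_{\chi,n}$ from $\setZ$, and sum over $\chi$. This gives $W_{n+1}z=\sum\alpha_{z'}z'$ with $\alpha_{z'}z'\in e^{o(n)}R_{n+1}(\omega,x)$ for all $z'$. For large $n$ in our sequence this is a move of length $n+1$ and cost $e^{\delta(n+1)}$. By stability and compactness, finitely many lengths serve all $(z,x)$. So $\omega\in G_T$ for some $T$, as claimed.

\smallskip
\emph{Step 3. Choice of $\eps$.}
By ergodic decomposition, the claim holds for all invariant probability measures. These form a compact set, on which the continuous functions $\nu\mapsto\nu(\Omega\setminus G_T)$ decrease to zero. By Dini's theorem we can fix $T$ such that $\nu(\Omega\setminus G_T)<\delta/\log K_0$ for all of them. Then there is a constant $C$ such that
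\begin{equation}\label{E:freq}
\#\{0\le t<n:\ S^t\omega\notin G_T\}\le\delta n/\log K_0+C\qquad\text{for all $\omega$ and $n$}.
\end{equation}
Otherwise a limit of empirical measures of long orbit segments would contradict the choice of $T$.

There are finitely many words of length $T$, and the balls $D_z$ are compact. So by stability there is $\eps>0$ such that the short moves of Step~1, and the moves in the definition of $G_T$, still exist when $R_n$ is formed from sets $\setM'_t$ as in the lemma.

\smallskip
\emph{Step 4. Concatenation of moves.}
Extend the given sequence $(i_t,L_t)$, $1\le t\le n$, to a point $\omega\in\Omega$. Choose $z_0\in\setZ$ and a unit vector $y$ with $|\langle y,W_nz_0\rangle|\ge\|W_n\|/\sqrt N$. A \emph{position} at time $t$ is a triple $(b,z,x)$ with
\[
b\in\R,\qquad z\in\setZ,\qquad x\in D_z,\qquad bx\in\aco(\setM'_t\cdots\setM'_1z_0).
\]
Its \emph{value} is $|b\,\langle y,L_n\cdots L_{t+1}z\rangle|$. We start at time $0$ from $(1,z_0,z_0)$.

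Take a move from $(z,x)$ along $S^t\omega$, formed with the perturbed sets, of length $m\le n-t$ and cost $K$. It produces the $q$ positions $(bqK^{-1}\alpha_{z'},z',x_{z'})$ at time $t+m$. Since $L_{t+m}\cdots L_{t+1}z=\sum\alpha_{z'}z'$, one of them has at least $K^{-1}$ times the previous value, and we pass to it.

If $S^t\omega\in G_T$ and $t+T\le n$, use a move of length $m\le T$ and cost $e^{\delta m}$. Otherwise use a short move. By~\eqref{E:freq}, the product of the costs up to time $n$ is at most $K_0^{C+T}e^{2\delta n}$. The value of the final position is at most $|b|\le2|bx|\le2\max\|L'_n\cdots L'_1\|$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:eta}]
Fix $A_0\in\setA$. Replacing $(\setA,\setB)$ by $(\setA A_0^{-1},A_0\setB)$ changes none of the products $AB$. So we may assume that $I\in\setA$. Then~(i) says that $\setA$ has finitely many common invariant subspaces.

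\smallskip
(i)$\Rightarrow$(ii). Only lower semicontinuity has to be proved. Fix $\delta>0$. Since $\aco\setA$ is a neighbourhood of zero in $\spn\setA$, a sufficiently dense finite subset $\setA_0\ni I$ of $\setA$ satisfies $\setA\subseteq e^\delta\aco\setA_0$. It has the same invariant subspaces as $\setA$. Products are linear in each factor, so $\eta(\setA,\setB)\le e^\delta\eta(\setA_0,\setB)$.

For a word $b=(B_1,\ldots,B_m)$ over $\setB$, let $\setM_b=\{A_mB_m\cdots A_1B_1:A_i\in\setA_0\}$. Call $b$ \emph{saturated} if $\spn\setM_b$ is invariant under left multiplication by $\setA_0$. In that case $\spn(\setM_bY)$ is an invariant subspace of $\setA$ for every subspace $Y$. Hence Lemma~\ref{L:track} applies to the sets $\setM_b$, where $b$ runs over the saturated words of length at most $N^2$.

Every word of length $N^2$ has a nonempty saturated initial word. Indeed, let $V_t$ be the span of $\setM_b$ for its initial word $b$ of length $t$, and let $V_0=\R I$. Then $V_t=\spn(\setA_0B_tV_{t-1})\supseteq B_tV_{t-1}$. So the dimensions do not decrease, and $\dim V_t=\dim V_{t-1}$ for some $t\le N^2$. For this $t$ we have $V_t=B_tV_{t-1}$, and hence $\setA_0V_t\subseteq V_t$.

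Now let $(\setA',\setB')$ be close to $(\setA,\setB)$, and take any $B'_1,\ldots,B'_n\in\setB'$. Choose $B_t\in\setB$ close to $B'_t$. Cut $(B_1,\ldots,B_n)$ into saturated words of length at most $N^2$ and a remainder of length less than $N^2$. All the matrices involved and their inverses are uniformly bounded, so the remainder changes norms by a bounded factor. If the two pairs are close enough, Lemma~\ref{L:track} gives
\[
\max_{A'_i\in\setA'}\|A'_nB'_n\cdots A'_1B'_1\|\ge c'e^{-2\delta n}\max_{A_i\in\setA_0}\|A_nB_n\cdots A_1B_1\|\ge c'e^{-2\delta n}\eta_n(\setA_0,\setB),
\]
with $c'>0$ independent of $n$ and of the $B'_t$. Thus $\eta(\setA',\setB')\ge e^{-3\delta}\eta(\setA,\setB)$.

\smallskip
The implication (ii)$\Rightarrow$(iii) is immediate.

\smallskip
(iii)$\Rightarrow$(i). Suppose that $\R^N$, as a module over the algebra generated by $\setA$, has infinitely many submodules. Take a subquotient of least dimension with the same property. Each of its simple submodules lies in only finitely many of its submodules, by minimality. So it has infinitely many simple submodules, and by the Jordan--H\"older theorem two of them are isomorphic. Hence $\R^N$ has a subquotient $Z\oplus Z$ with $Z\ne0$.

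In a suitable basis every $A\in\setA$ is therefore block triangular with three diagonal blocks, the middle one being $A_Z\otimes I_2$, where $A_Z$ is the action on $Z$. The outer blocks may be absent. Let $r>0$ be the joint spectral radius of $\{A_Z:A\in\setA\}$, and choose $t>0$ with $t\rho(\setA)\le r/2$. Following~\cite[Example~1.1]{BM}, let $H=\operatorname{diag}(2,\frac18)$, and let $R_\varphi$ be the rotation of the plane through $\varphi$. Put
\[
B_1=\operatorname{diag}(tI,\ I_Z\otimes H,\ tI),\qquad B_2(\varphi)=\operatorname{diag}(tI,\ I_Z\otimes R_\varphi,\ tI).
\]
For $\varphi=0$, all products of $H$ and $R_0$ have norm at least $1$, so the middle block shows that $\eta\ge r$. For $\varphi=\frac\pi{2n}$, use the periodic control consisting of $n$ factors $B_2(\varphi)$ and $m$ factors $B_1$. We have $\rho(H^mR_{\pi/2})=2^{-m}$. The joint spectral radius of a block triangular set is the largest of those of its diagonal blocks~\cite{BW,Jungers}. Hence $\eta\le\max\{r/2,\,r\,2^{-m/(m+n)}\}$, and letting $m\to\infty$ gives $\eta\le r/2$. This holds for every $n$, so~(iii) fails.
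\end{proof}

\subsection{Proof of Theorem~\ref{T:BW}}

An upper semicontinuous function on a complete metric space is continuous on a dense $G_\delta$ set. So the assertion on $\hat\mu$ follows from Theorem~\ref{T:main}.

The pairs for which $\setA$ spans $\R^{N\times M}$ form an open dense set. For such a pair, $X\mapsto\max_{A\in\setA}|\tr(AX)|$ is a norm on $\R^{M\times N}$. Hence, for a constant $C$,
\[
\max_{A\in\setA}\|AX\|\le C\max_{A\in\setA}|\tr(AX)|\le CN\max_{A\in\setA}\rho(AX).
\]
Taking $X=B_nA_{n-1}B_{n-1}\cdots A_1B_1$ gives $\bar\eta_n\le\eta_n\le CN\bar\eta_n$, so $\eta=\hat\eta=\check\eta$.

It remains to construct the open set. Let
\[
A^{(1)}=\begin{bmatrix}0&s\\1&0\end{bmatrix},\quad
A^{(2)}=\begin{bmatrix}0&1\\s&0\end{bmatrix},\qquad
\setA_s=\{A^{(1)},A^{(2)}\},\quad \setB=\{R_\varphi:\ |\varphi|\le\tfrac\pi3\}.
\]
For $s=0$ and $a=(A^{(1)},A^{(2)})$, the set $\setP(a,\setB)$ consists of the matrices $\cos\psi\cdot\operatorname{diag}(1,0)R_\varphi$ with $|\varphi|,|\psi|\le\frac\pi3$. It is $1$-separated and has lower spectral radius $\frac14$. So $\mu_*(\setA_0,\setB)\ge\frac12$, and $\mu>\frac13$ near $(\setA_0,\setB)$.

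Fix a sufficiently small $s>0$, with $(8s)^{1/4}<\frac13$. Let $(\setA',\setB')$ be any pair sufficiently close to $(\setA_s,\setB)$, so that $\mu(\setA',\setB')>\frac13$. Each $A\in\setA'$ is close to one of the matrices $A^{(i)}$, and we call $i$ its type. Let $l_1$ be the vertical axis and $l_2$ the horizontal one. Let $\Delta_i$ be the arc of lines making an angle at most $\frac{7\pi}{24}$ with $l_i$. Let $\Gamma\subset\Delta_1\cap\Delta_2$ be the arc of lines with polar angle in $[\frac{5\pi}{24},\frac{7\pi}{24}]$. The following properties hold.
\begin{enumerate}[\rm(a)]
\item For $A\in\setA'$ and $B\in\setB'$ we have $\|BA\|\le2$ and $0<|\det BA|\le2s$. Also $|BAx|\ge|x|/2$ for $x$ on a line of $\Gamma$.
\item If $A\in\setA'$ has type $i$, then every line of $\Delta_i$ equals $BAl$ for some $B\in\setB'$ and $l\in\Gamma$.
\item If $A,\tilde A\in\setA'$ have the same type, then every line equals $\tilde B\tilde ABAl$ for some $B,\tilde B\in\setB'$ and $l\in\Gamma$.
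\end{enumerate}
Property~(a) is clear. For~(b), the open arc $A^{(i)}(\operatorname{int}\Gamma)$ lies within $\frac\pi{24}$ of $l_i$. Its images under $\setB$ therefore cover $\Delta_i$, and a finite subcover persists under small perturbations. For~(c), let $i$ be the common type, and choose $\tilde B$ so that the preimage of the given line under $\tilde B$ makes an angle at least $\frac\pi4$ with $l_i$. Its further preimage under $\tilde A$ is close to $l_i$, and~(b) applies.

Take any $A_1,\ldots,A_n\in\setA'$ with $n=2m+3$ odd. Two cyclically adjacent matrices have the same type. The spectral radius is invariant under cyclic permutations of factors. So we may regroup the product into $n$ factors of the form $BA$, each with its own free control, and write it as $QJP$. Here $J$ consists of the two factors of equal type, $P$ of $m$ factors, and $Q$ of $m+1$ factors.

Choose the controls in $Q$ arbitrarily. Using~(c), and then~(b) repeatedly backwards in time, choose the other controls and a unit vector $v$ with two properties. The trajectory of $v$ under the factors of $P$ stays on lines of $\Gamma$, and $JPv$ lies on a line most contracted by $Q$. Let $z=Pv/|Pv|$, and let $z^\perp$ be a unit vector orthogonal to it. By~(a),
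\[
|QJz|\le4\sigma_2(Q)\le4(2s)^{m/2},\qquad |P^{\mathsf T}z^\perp|=\frac{|\det P|}{|Pv|}\le(4s)^m.
\]
Consequently
\[
\rho(QJP)\le|QJz|\,\|P\|+\|QJ\|\,|P^{\mathsf T}z^\perp|\le4(8s)^{m/2}+8(8s)^m.
\]
Thus $\check\mu(\setA',\setB')\le(8s)^{1/4}<\frac13<\mu(\setA',\setB')$, which completes the proof. \qed

\end{document}
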